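# VARIANCE-PENALIZED CRITICS GIVE THE EXACT BIAS–VARIANCE FRONTIER OF DIVERGENCE LOWER BOUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many divergence estimators are lower bounds in expectation, and they differ in how much bias they accept for a smaller variance. One recent proposal subtracts a multiple $\lambda$ of the variance from the variational objective. This selects a best critic for a sample average, but it does not say whether a contrastive bound, or a statistic of some other form, could do better. We compute the smallest variance that any lower-bound statistic can have at a prescribed mean. For observations with random class labels the answer is exact at finite sample size, for every $f$-divergence, and it is an explicit function of the variance-penalized divergence and its derivative in $\lambda$. The optimal statistic is unique. It uses the variance-penalized critic, and it multiplies the contributions of the observations instead of adding them. At fixed bias its variance decays exponentially in the sample size. For fixed class sizes we obtain the same formula up to an explicit factor, together with the exact decay rate. Finally, we show that mutual information is strictly easier: for some distributions with arbitrarily large information, two joint observations give a lower bound with negligible bias and variance.

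## 1 INTRODUCTION

A variational formula turns a test function, or critic, into a statistic whose expectation lies below a divergence. The simplest examples are sample averages (Nguyen et al., 2010), whose variance can be exponential in the Kullback-Leibler (KL) divergence (Song & Ermon, 2020). InfoNCE (van den Oord et al., 2018) and the interpolated bounds of Poole et al. (2019) combine the observations nonlinearly and obtain a lower variance at a higher bias.

Anonymous (n.d.) keeps the sample average and changes the critic, by adding a variance penalty (VP) of strength $\lambda$ to the objective. That work proves that the optimal value $D^\lambda$ is a divergence and identifies its limits as $\lambda\to0$ and $\lambda\to\infty$. Since the penalty is the variance of an average, one would expect the resulting critic to be relevant only to averages.

We ask whether the VP critic is still the right one when every statistic with a lower-bound guarantee is allowed to compete. It is, and the single curve $\lambda\mapsto D^\lambda$ determines the optimal tradeoff at all sample sizes. We prove the following.

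- We find the exact minimal variance at each mean when the class labels are random (Theorem 3). The result covers all $f$-divergences, their Lipschitz-regularized versions and the Wasserstein distance. Every nearly optimal statistic is close to one product built from the VP critic.
- For fixed class sizes we determine the minimal variance up to an explicit factor, which is $1+O(\log^2n/n)$ at polynomially small variances (Theorem 5). At fixed bias we find the exact exponential decay rate in both designs (Theorem 6).
- For large KL divergences we evaluate the frontier, including its constant term (Theorem 8).
- We show that statistics designed only for mutual information (MI) can beat this frontier by an arbitrarily large amount (Theorem 9).

### 1.1 Related Work

Song & Ermon (2020) prove that the average based on the true density ratio has variance at least $(e^{D_{\rm KL}}-1)/n$. Lee & Shin (2022) give a Rényi analogue, and Federici et al. (2023) bound the variance of the partition term for a general critic. These results concern statistics of a prescribed form. McAllester & Stratos (2020) allow arbitrary statistics and prove an $O(\log n)$ ceiling for lower bounds that hold with high confidence. Variational bounds promise only an inequality in expectation, which is the guarantee we study.

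Our converse is the two-point inequality of Hammersley (1950) and Chapman & Robbins (1951); see Derumigny & Schmidt-Hieber (2023) for its use in bias–variance problems. For unbiased estimation this inequality is generally not sharp, and the exact bound involves arbitrarily many alternatives (Barankin, 1949). Low (1995) finds exact minimax tradeoffs for linear functionals in Gaussian noise. The closest work is that of Polyanskiy & Wu (2019). They dualize a two-point $\chi^2$ bound to show that averages are minimax for affine functionals within a factor $(1+\sqrt e)^2$. In our problem the functional is nonlinear, the bias constraint is one-sided, and the two-point bound turns out to be exact.

Several ingredients are borrowed. The duality between $\chi^2$ penalties and truncated mean–variance functionals is due to Maccheroni et al. (2009); see also Duchi & Namkoong (2019). Infimal convolution formulas for regularized divergences appear in Birrell et al. (2022). Clipping, and the use of products of one-observation detectors against convex hypotheses, come from robust testing (Huber, 1965; Goldenshluger et al., 2015).

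## 2 BACKGROUND ON VARIANCE-PENALIZED DIVERGENCES

Let $\mathcal M_b(\Omega)$ denote the bounded measurable functions on a measurable space $\Omega$. We make two assumptions.

1. $f:\mathbb R\to(-\infty,\infty]$ is convex and lower semicontinuous, with $f(1)=0$ and $f=\infty$ on $(-\infty,0)$.
2. $\Gamma\subset\mathcal M_b(\Omega)$ is nonempty and convex. If $g\in\Gamma$ and $c\in\mathbb R$, then $g+c$, $g\wedge c$ and $g\vee c$ belong to $\Gamma$.

Let $f^*$ be the Legendre transform of $f$. A **critic** is a function $g\in\Gamma$ such that $f^*(g)$ is bounded. With suprema taken over critics, define

$$H[g;Q,P]=E_Q[g]-E_P[f^*(g)],\qquad D(Q\|P)=\sup_g H[g;Q,P].\tag{1}$$

The choice $\Gamma=\mathcal M_b(\Omega)$ gives the usual $f$-divergence. The bounded 1-Lipschitz functions give an $(f,\Gamma)$-divergence (Birrell et al., 2022), which is the Wasserstein distance when $f^*(y)=y$.

We fix a pair $(Q,P)$ with $D:=D(Q\|P)<\infty$ and write $H[g]=H[g;Q,P]$. The penalized divergence of Anonymous (n.d.) is

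$$D^\lambda=\sup_g\{H[g]-\lambda V[g]\},\qquad V[g]=\mathrm{Var}_Q[g]+\mathrm{Var}_P[f^*(g)].\tag{2}$$

It is convex and non-increasing in $\lambda>0$, and exchanging two suprema shows that $D^\lambda\to D$ as $\lambda\to0$. Its limit at infinity is denoted by $D^\infty\ge0$. This limit is zero unless $Q$ and $P$ are mutually singular (see Appendix B).

## 3 LOWER-BOUND STATISTICS AND THEIR MINIMAL VARIANCE

We consider two sampling designs.

- In the **labeled design** there are $2n$ independent observations. For each one, an observed fair coin decides whether it is drawn from $Q$ or from $P$.
- In the **fixed design** we observe independent $X_1,\dots,X_n\sim Q$ and $Y_1,\dots,Y_n\sim P$. Here we take $n$ even.

We write $\mathbb E$ and $\mathbb V\mathrm{ar}$ for moments under $(Q,P)$, and $\mathbb E'$ for expectation under another pair $(Q',P')$. A statistic $T$ is **valid** if

$$\mathbb E'[T]\le D(Q'\|P')\tag{3}$$

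for every pair under which it is integrable. All the statistics we construct are bounded.

The average $A_g=\frac1n\sum_i\big(g(X_i)-f^*(g(Y_i))\big)$ is valid, with mean $H[g]$ and variance $V[g]/n$. For KL, the two-sample forms of InfoNCE and of the interpolated bounds are valid as well. Validity is preserved when a critic is trained on one part of the data and evaluated on the rest. External randomness does not help, because conditioning on the data preserves (3) and does not increase the variance.

Our object of study is

$$v_n(m)=\inf\{\mathbb V\mathrm{ar}[T]:\ T\text{ valid},\ \mathbb E[T]\ge m\},\qquad D^\infty<m<D,\tag{4}$$

in the labeled design. We write $\bar v_n(m)$ for the same quantity in the fixed design.

### 3.1 Product Statistic

For a critic $g$ and $\lambda>0$, put

$$a_g=1-2\lambda(g-E_Q[g]),\qquad b_g=1+2\lambda(f^*(g)-E_P[f^*(g)]),\qquad s=4\lambda^2V[g].\tag{5}$$

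We also need the polynomials

$$\phi(u)=(1+u/2)^{2n}-1,\qquad \bar\phi(u)=(1+u)^n-1.$$

In the labeled design, evaluate $a_g$ at each observation from $Q$ and $b_g$ at each observation from $P$. Let $\Pi$ be the product of these $2n$ numbers, and define

$$T_{g,\lambda}=H[g]-2\lambda V[g]+\frac{1+\phi(s)-\Pi}{2\lambda\phi'(s)}.\tag{6}$$

In the fixed design, use $\Pi=\prod_{i=1}^n(a_g(X_i)+b_g(Y_i)-1)$ and replace $\phi$ by $\bar\phi$.

**Lemma 1.** *The statistic $T_{g,\lambda}$ is valid. In the labeled design,*

$$\mathbb E[T_{g,\lambda}]=H[g]-2\lambda V[g]+\frac{\phi(s)}{2\lambda\phi'(s)},\qquad \mathbb V\mathrm{ar}[T_{g,\lambda}]=\frac{\phi(s)}{(2\lambda\phi'(s))^2}.\tag{7}$$

*The same formulas hold in the fixed design with $\bar\phi$ in place of $\phi$.*

**Remark 2.** *The proof of validity works with arbitrary constants in place of $E_Q[g]$, $E_P[f^*(g)]$ and $V[g]\ge0$, provided that $H[g]$ is replaced by the difference of the first two. The critic and these constants may therefore come from an independent training set.*

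### 3.2 Exact Frontier

For a pair $(Q',P')$ let $S(Q',P')=\chi^2(Q'\|Q)+\chi^2(P'\|P)$. Our main result is the following.

**Theorem 3.** *The function $\lambda\mapsto D^\lambda$ is continuously differentiable on $(0,\infty)$. Put $V_\lambda=-dD^\lambda/d\lambda$ and $s_\lambda=4\lambda^2V_\lambda$. For every $n\ge1$ and $m\in(D^\infty,D)$ there is a $\lambda>0$ with*

$$m=D^\lambda-\lambda V_\lambda+\frac{\phi(s_\lambda)}{2\lambda\phi'(s_\lambda)}.\tag{8}$$

*For any such $\lambda$, the following hold in the labeled design.*

1. *The minimal variance is*

$$v_n(m)=\frac{\phi(s_\lambda)}{(2\lambda\phi'(s_\lambda))^2}=\max_{0<S(Q',P')<\infty}\frac{(m-D(Q'\|P'))_+^2}{\phi(S(Q',P'))}.\tag{9}$$

2. *Along every maximizing sequence $g_k$ for (2), the statistics $T_{g_k,\lambda}$ converge in $L^2$ to the same limit $T^*$, which has mean $m$ and variance $v_n(m)$. In particular, if $g$ attains (2), then $T_{g,\lambda}$ attains (4).*

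3. *Every valid $T$ with finite variance and $\mathbb E[T]\ge m$ satisfies*

$$\mathbb V\mathrm{ar}[T-T^*]\le\mathbb V\mathrm{ar}[T]-v_n(m).\tag{10}$$

By (10), any method that approaches the frontier must approximate the product of VP factors, whatever its original form.

**Remark 4.** *Like Barankin's bound, (4) is a pointwise benchmark. Validity is required for all pairs, while the mean and variance are measured at $(Q,P)$. The lower bound applies to learned critics, but the optimal statistic is tuned to $(Q,P)$ and can have large variance elsewhere. We do not claim that it can be learned at no cost.*

### 3.3 Fixed Class Sizes and Sample Averages

The two designs can be compared with no further constants depending on $f$, $\Gamma$ or the distributions.

**Theorem 5.** *Let $m\in(D^\infty,D)$ and $\Lambda=\log(1+m^2/v_n(m))$. Then*

$$v_n(m)\le\bar v_n(m)\le v_n(m)\exp\Big(\frac{\Lambda(1+\Lambda)}{4n}\Big).\tag{11}$$

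Thus (9) is asymptotically exact in the fixed design whenever $\Lambda=o(\sqrt n)$. If the bias is held constant, $\Lambda$ is of order $n$, and the next result applies.

**Theorem 6.** *Fix $m\in(D^\infty,D)$. With infima over the pairs satisfying $D(Q'\|P')<m$,*

$$\lim_{n\to\infty}-\tfrac1n\log v_n(m)=\inf\,2\log\big(1+S(Q',P')/2\big),\tag{12}$$

$$\lim_{n\to\infty}-\tfrac1n\log\bar v_n(m)=\inf\,\log\big[(1+\chi^2(Q'\|Q))(1+\chi^2(P'\|P))\big].\tag{13}$$

*Both limits are positive and finite.*

Averages cannot decay at such a rate. If $H[g]\ge m>D^\lambda$, then (2) gives $\mathbb V\mathrm{ar}[A_g]\ge(m-D^\lambda)/(\lambda n)$. However, under the scaling $\lambda\propto1/n$ suggested by Anonymous (n.d.), averaging loses very little.

**Corollary 7.** *Let $\lambda=\lambda_0/n$. Along a maximizing sequence for (2), the mean of $A_g$ tends to $H_\lambda=D^\lambda+\lambda V_\lambda$ and its variance tends to $v=V_\lambda/n$. If $4\lambda_0^2v\le1$, then in either design every valid statistic with variance at most $v$ has mean at most $H_\lambda+4\lambda_0^3v^2$.*

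Theorem 6 is proved in Appendix D, and the other results of this section in Appendices B and C.

## 4 RESULTS FOR LARGE KL DIVERGENCE

Take $f(x)=x\log x$ and $\Gamma=\mathcal M_b(\Omega)$, and let $r=dQ/dP$. In either design, let $M_n(v)$ be the supremum of $\mathbb E[T]$ over valid statistics with variance at most $v$.

**Theorem 8.** *Fix $v>0$, and let $x>0$ be the unique solution of $(e^x-1)/(xe^x)^2=v$. Then*

$$M_n(v)\le\frac{D+\log n}{2}-\frac{\log x}{2}+\frac{1-e^{-x}}{x}+\sqrt{\frac xn}.\tag{14}$$

*Suppose that the pair varies with $n$, with $\mathrm{Var}_Q[\log r]=o(n)$ and $E_P[\sqrt r]=o(n^{-1/2})$. Then the two sides of (14) differ by $o(1)$.*

The conditions hold for $d$-fold products of two fixed distinct nondegenerate Gaussians when $d=o(n)$ and $\log n=o(d)$. The leading term lies halfway between the $\log n$ ceiling of InfoNCE and the true divergence.

The constant term separates products from averages. An average with variance at most $v$ has mean at most $\frac12(D+\log n)+\frac12\log v+1+o(1)$, as shown in Appendix E. As $v\to0$, an average therefore loses $\frac12\log(1/v)$ nats, whereas the product loses only about $\frac12\log\log(1/v)$.

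## 5 MUTUAL INFORMATION FROM JOINT SAMPLES

The MI $I(Q)$ of a joint law $Q$ is its KL divergence from the product of its marginals. Any estimator of it that is valid for all pairs of distributions obeys (14). An estimator designed only for MI has fewer constraints, and this can remove the tradeoff altogether.

**Theorem 9.** *For all $I_0,\epsilon>0$ there are a joint law $Q$ on a finite product space, with $I(Q)\ge I_0$, and a statistic $T$ of two independent joint observations such that*

1. *$E_{Q'\otimes Q'}[T]\le I(Q')$ for every joint law $Q'$ on that space;*
2. *$E_{Q\otimes Q}[T]\ge I(Q)-\epsilon$ and $\mathrm{Var}_{Q\otimes Q}[T]\le\epsilon$.*

Large MI alone therefore does not force a lower bound to have high bias or high variance. The law $Q$ is constructed from a random graph in Appendix F. We have not determined the MI frontier for general laws, or even for correlated Gaussians.

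## REFERENCES

Anonymous. A variance reduction method for neural-based divergence estimation. Manuscript under double-blind review, n.d.

E. W. Barankin. Locally best unbiased estimates. *Annals of Mathematical Statistics*, 20, 1949.

J. Birrell, P. Dupuis, M. A. Katsoulakis, Y. Pantazis, and L. Rey-Bellet. $(f,\Gamma)$-divergences: Interpolating between $f$-divergences and integral probability metrics. *JMLR*, 23, 2022.

D. G. Chapman and H. Robbins. Minimum variance estimation without regularity assumptions. *Annals of Mathematical Statistics*, 22, 1951.

B. Chor and O. Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. *SIAM Journal on Computing*, 17, 1988.

A. Derumigny and J. Schmidt-Hieber. On lower bounds for the bias-variance trade-off. *Annals of Statistics*, 51, 2023.

J. Duchi and H. Namkoong. Variance-based regularization with convex objectives. *JMLR*, 20, 2019.

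K. Fan. Minimax theorems. *Proceedings of the National Academy of Sciences*, 39, 1953.

M. Federici, D. Ruhe, and P. Forré. On the effectiveness of hybrid mutual information estimation. arXiv:2306.00608, 2023.

A. Goldenshluger, A. Juditsky, and A. Nemirovski. Hypothesis testing by convex optimization. *Electronic Journal of Statistics*, 9, 2015.

J. M. Hammersley. On estimating restricted parameters. *Journal of the Royal Statistical Society B*, 12, 1950.

P. J. Huber. A robust version of the probability ratio test. *Annals of Mathematical Statistics*, 36, 1965.

K. Lee and J. Shin. RényiCL: Contrastive representation learning with skew Rényi divergence. arXiv:2208.06270, 2022.

M. G. Low. Bias-variance tradeoffs in functional estimation problems. *Annals of Statistics*, 23, 1995.

F. Maccheroni, M. Marinacci, A. Rustichini, and M. Taboga. Portfolio selection with monotone mean-variance preferences. *Mathematical Finance*, 19, 2009.

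D. McAllester and K. Stratos. Formal limitations on the measurement of mutual information. In *AISTATS*, 2020.

X. Nguyen, M. J. Wainwright, and M. I. Jordan. Estimating divergence functionals and the likelihood ratio by convex risk minimization. *IEEE Transactions on Information Theory*, 56, 2010.

Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.

B. Poole, S. Ozair, A. van den Oord, A. Alemi, and G. Tucker. On variational bounds of mutual information. In *ICML*, 2019.

J. Song and S. Ermon. Understanding the limitations of variational mutual information estimators. In *ICLR*, 2020.

A. van den Oord, Y. Li, and O. Vinyals. Representation learning with contrastive predictive coding. arXiv:1807.03748, 2018.

## A NOTATION

For a pair $(Q',P')$ we abbreviate $D'=D(Q'\|P')$, $H'[g]=H[g;Q',P']$ and $S'=S(Q',P')$. The norms of $L^2(Q)$ and $L^2(P)$ are $\|\cdot\|_Q$ and $\|\cdot\|_P$. We identify the pairs with $S'<\infty$ with the closed convex set

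$$\mathcal A=\{(a,b)\in L^2(Q)\times L^2(P):\ a,b\ge0,\ E_Q[a]=E_P[b]=1\}$$

of their densities. Then $S'=\|a-1\|_Q^2+\|b-1\|_P^2$.

The function $f^*$ is convex, non-decreasing and continuous on its effective domain. It satisfies $\sup_y\{y-f^*(y)\}=f(1)=0$, so $f^*(y)\ge y$. Since $\Gamma$ contains the constants, $D'\ge0$ and $D^\lambda\ge0$, and $D'=0$ when $Q'=P'$. The divergence is jointly convex because it is a supremum of linear functionals.

## B LEAST FAVORABLE PAIR

We use the following case of Theorem 2 of Fan (1953). Let $A$ be a compact convex set and $G$ a convex set. If $F:G\times A\to\mathbb R$ is concave in its first argument, and convex and lower semicontinuous in its second, then $\min_A\sup_GF=\sup_G\min_AF$.

**Lemma 10.** *For every $\lambda>0$,*

$$D^\lambda=\min_{Q',P'}\Big\{D'+\frac{S'}{4\lambda}\Big\}.\tag{15}$$

*Proof.* For a critic $g$ and $z=(a,b)\in\mathcal A$, set $F(g,z)=H'[g]+S'/(4\lambda)$. Expanding the squares gives

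$$F(g,z)=H[g]-\lambda V[g]+\frac{\|a-a_g\|_Q^2+\|b-b_g\|_P^2}{4\lambda}.\tag{16}$$

Let $\omega$ be the infimum on the right of (15). Then $0\le\omega\le D$, and (16) shows that $D^\lambda\le\omega$. We prove the reverse inequality in two steps.

*Step 1: minimax.* The set $\mathcal A_0=\{z\in\mathcal A:S'\le4\lambda(D+2)\}$ is convex and weakly compact, and restricting to it does not change $\omega$. The function $F$ is concave in $g$ because $b\ge0$. It is convex and weakly lower semicontinuous in $z$. By Fan's theorem, $\omega$ is attained, and for $0<\epsilon<\min\{1,1/(2\lambda)\}$ there is a critic $g$ with $\min_{\mathcal A_0}F(g,\cdot)\ge\omega-\epsilon$.

Let $z_0$ attain this minimum. Strong convexity gives

$$D\ge F(g,(1,1))\ge F(g,z_0)+\frac{S(z_0)}{4\lambda}\ge-1+\frac{S(z_0)}{4\lambda}.$$

The constraint defining $\mathcal A_0$ is therefore inactive at $z_0$. By convexity, $F(g,\cdot)\ge\omega-\epsilon$ on all of $\mathcal A$.

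*Step 2: clipping.* Put $h=f^*(g)$. By continuity we can choose $\alpha,\beta\in\mathbb R$ so that $a=2\lambda(\alpha-g)_+$ and $b=2\lambda(h-\beta)_+$ have mean one under $Q$ and $P$ respectively. Evaluating $F$ at this point yields

$$\omega-\epsilon\le\alpha-\beta-\frac1{2\lambda}-\lambda E_Q[(\alpha-g)_+^2]-\lambda E_P[(h-\beta)_+^2].\tag{17}$$

In particular, $\alpha>\beta$. We claim that there is a critic $\tilde g$ with

$$0\le\alpha-\tilde g\le(\alpha-g)_+,\qquad 0\le f^*(\tilde g)-\beta\le(h-\beta)_+.\tag{18}$$

If $h\ge\beta$ everywhere, take $\tilde g=g\wedge\alpha$ and use $f^*(\alpha)\ge\alpha>\beta$. Otherwise $h$ takes values on both sides of $\beta$, so $f^*(\gamma)=\beta$ for some $\gamma$. Since $\gamma\le\beta<\alpha$, the critic $\tilde g=(g\wedge\alpha)\vee\gamma$ satisfies (18).

Every bounded random variable $u$ and constant $c$ satisfy

$$E[u]-\lambda\mathrm{Var}[u]=c-\frac1{4\lambda}-\lambda E[(c-u)^2]+\lambda\Big(c-E[u]-\frac1{2\lambda}\Big)^2.$$

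Apply this to $(u,c)=(\tilde g,\alpha)$ under $Q$ and to $(-f^*(\tilde g),-\beta)$ under $P$. Add the two identities and drop the last squares. By (17) and (18), $H[\tilde g]-\lambda V[\tilde g]\ge\omega-\epsilon$. Hence $D^\lambda\ge\omega$. □

If $Q$ and $P$ are not mutually singular, taking $Q'=P'$ proportional to $Q\wedge P$ in (15) shows that $D^\infty=0$.

**Lemma 11.** *The function $D^\lambda$ is continuously differentiable, and (15) has a unique minimizer $(Q_\lambda,P_\lambda)$. It satisfies*

$$S(Q_\lambda,P_\lambda)=s_\lambda,\qquad \delta_\lambda:=D(Q_\lambda\|P_\lambda)=D^\lambda-\lambda V_\lambda.\tag{19}$$

*Along every maximizing sequence $g_k$ for (2), the pair $(a_{g_k},b_{g_k})$ converges in $L^2(Q)\times L^2(P)$ to the densities of $(Q_\lambda,P_\lambda)$. Moreover, $V[g_k]\to V_\lambda$ and $H[g_k]\to D^\lambda+\lambda V_\lambda$.*

*Proof.* If $z$ is a minimizer, then $F(g_k,z)\le D^\lambda$. By (16), $(a_{g_k},b_{g_k})\to z$, which also proves uniqueness. It follows that $V[g_k]\to W_\lambda:=S(z)/(4\lambda^2)$ and $H[g_k]\to D^\lambda+\lambda W_\lambda$. Using $g_k$ at another penalty strength $\mu$ gives

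$$D^\mu\ge D^\lambda-(\mu-\lambda)W_\lambda.\tag{20}$$

Thus $-W_\lambda$ is a subgradient of a finite convex function, and $W$ is locally bounded.

Let $\lambda_k\to\lambda$. Choose critics $g_k$ that are $1/k$-optimal at $\lambda_k$ and satisfy $|V[g_k]-W_{\lambda_k}|\le1/k$. Their variances are bounded and $D^{\lambda_k}\to D^\lambda$, so they form a maximizing sequence at $\lambda$. Therefore $W_{\lambda_k}\to W_\lambda$. A convex function with a continuous choice of subgradient is continuously differentiable, so $W_\lambda=V_\lambda$. Equation (19) now follows from (15). □

## C FRONTIER PROOFS

In this appendix, $\psi$ denotes $\phi$ in the labeled design and $\bar\phi$ in the fixed design. Both are convex on $\mathbb R$, being even powers of an affine function minus a constant.

*Proof of Lemma 1.* Given $(Q',P')$, let $u=2\lambda(H[g]-H'[g])$. Then $E_{Q'}[a_g]+E_{P'}[b_g]=2+u$. By independence, $\mathbb E'[\Pi]=1+\psi(u)$ in both designs. Since $\psi(s)-\psi(u)\le\psi'(s)(s-u)$ and $\psi'(s)>0$,

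$$\mathbb E'[T_{g,\lambda}]=H[g]-\frac s{2\lambda}+\frac{\psi(s)-\psi(u)}{2\lambda\psi'(s)}\le H[g]-\frac u{2\lambda}=H'[g]\le D'.$$

Under $(Q,P)$ each factor of $\Pi$ has mean one. Its variance is $s/2$ in the labeled design and $s$ in the fixed design. Hence $\mathbb E[\Pi]=1$ and $\mathbb V\mathrm{ar}[\Pi]=\psi(s)$, which gives (7). □

The next lemma is the Hammersley-Chapman-Robbins inequality in our setting.

**Lemma 12.** *In either design, if $T$ is valid with finite variance and $S'<\infty$, then*

$$\mathbb E[T]\le D'+\sqrt{\mathbb V\mathrm{ar}[T]\,\phi(S')}\le D'+\sqrt{\mathbb V\mathrm{ar}[T]\,(e^{nS'}-1)}.\tag{21}$$

*Proof.* Let $L$ be the likelihood ratio of the data under $(Q',P')$ relative to $(Q,P)$. In the labeled design, $\mathbb V\mathrm{ar}[L]=\phi(S')$. In the fixed design, the inequality between arithmetic and geometric means gives

$$\mathbb V\mathrm{ar}[L]=(1+\chi^2(Q'\|Q))^n(1+\chi^2(P'\|P))^n-1\le\phi(S').\tag{22}$$

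Thus $TL$ is integrable, and validity gives

$$\mathbb E[T]-D'\le\mathbb E[T]-\mathbb E'[T]=-\mathrm{Cov}(T,L).\tag{23}$$

The Cauchy-Schwarz inequality completes the proof. □

**Lemma 13.** *For $m\in(D^\infty,D)$ there is a $\lambda>0$ with $m=\delta_\lambda+\psi(s_\lambda)/(2\lambda\psi'(s_\lambda))$. For any such $\lambda$ we have $s_\lambda>0$ and $0\le\delta_\lambda<m$, and the minimal variance in the corresponding design is at most $(m-\delta_\lambda)^2/\psi(s_\lambda)$.*

*Proof.* Call the right side of the equation $m(\lambda)$. It is continuous by Lemma 11. Convexity gives $0\le\psi(s)/\psi'(s)\le s$ for $s\ge0$. Together with (19), and (20) at $\mu=\lambda/2$, this yields

$$|m(\lambda)-D^\lambda|\le\lambda V_\lambda\le2(D^{\lambda/2}-D^\lambda).$$

So $m(\lambda)$ tends to $D$ as $\lambda\to0$ and to $D^\infty$ as $\lambda\to\infty$, and a solution exists. If $s_\lambda=0$, then $(Q_\lambda,P_\lambda)=(Q,P)$ and $m(\lambda)=D$, which is excluded. Hence $s_\lambda>0$ and $\delta_\lambda<m$.

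By Lemmas 1 and 11, along a maximizing sequence the valid statistics $T_k=T_{g_k,\lambda}$ have means tending to $m$ and variances tending to $(m-\delta_\lambda)^2/\psi(s_\lambda)$.

It remains to meet the mean constraint. Choose a critic $g$ with $H[g]>m$. It gives a bounded valid statistic $T_0$ with mean $H[g]$. In the fixed design this is $A_g$. In the labeled design it is $2g$ or $-2f^*(g)$ evaluated at the first observation, according to its label. For $\tau\in(0,1)$, the statistic $(1-\tau)T_k+\tau T_0$ is valid and has mean above $m$ for large $k$. Let $k\to\infty$ and then $\tau\to0$. □

*Proof of Theorem 3.* Differentiability and the existence of $\lambda$ follow from Lemmas 11 and 13. Lemmas 12 and 13, with (19), give

$$v_n(m)\le\frac{(m-\delta_\lambda)^2}{\phi(s_\lambda)}\le\sup_{0<S'<\infty}\frac{(m-D')_+^2}{\phi(S')}\le v_n(m).$$

Put $K=1/(2\lambda\phi'(s_\lambda))$. Equation (8) reads $m-\delta_\lambda=K\phi(s_\lambda)$, so (9) follows.

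Let $L$ be the likelihood ratio of the data under $(Q_\lambda,P_\lambda)$. By Lemma 11, each of the independent factors of $\Pi$ converges in $L^2$ to the corresponding factor of $L$. Hence $T_{g_k,\lambda}\to T^*:=m-K(L-1)$ in $L^2$. This proves part 2.

For $T$ as in part 3, (23) gives $\mathrm{Cov}(T,T^*)\ge K(m-\delta_\lambda)=v_n(m)$. Expanding $\mathbb V\mathrm{ar}[T-T^*]$ proves (10). □

*Proof of Theorem 5.* The first inequality follows from Lemma 12 and (9). For the second, take $\lambda$ from Lemma 13 for the fixed design, and put $x=n\log(1+s_\lambda)$. Then

$$\frac{(m-\delta_\lambda)^2}{\phi(s_\lambda)}\le v_n(m)\le\bar v_n(m)\le\frac{(m-\delta_\lambda)^2}{e^x-1}\le\frac{m^2}{e^x-1}.$$

In particular, $x\le\Lambda$. We also have $1+\phi(s_\lambda)=e^x\cosh^{2n}(x/(2n))\le e^{tx}$, where $t=1+x/(4n)$. Since $1-e^{-tx}\le t(1-e^{-x})$,

$$\frac{\bar v_n(m)}{v_n(m)}\le\frac{e^{tx}-1}{e^x-1}\le te^{(t-1)x}\le e^{x(1+x)/(4n)}.\qquad\square$$

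*Proof of Corollary 7.* The limits are given by Lemma 11. Put $x=ns_\lambda=4\lambda_0^2v\le1$, so that $H_\lambda-\delta_\lambda=2\lambda V_\lambda=\sqrt{vx}$. Lemma 12 at $(Q_\lambda,P_\lambda)$ and the bound $e^x-1\le x+x^2$ give

$$\mathbb E[T]-H_\lambda\le\sqrt v\,\big(\sqrt{e^x-1}-\sqrt x\big)\le\tfrac12\sqrt v\,x^{3/2}=4\lambda_0^3v^2.\qquad\square$$

## D DECAY RATES

*Proof of Theorem 6.* Since $m>D^\infty$, Lemma 10 provides a pair $(Q_0,P_0)$ with finite $S$ and divergence below $m$. Both infima are therefore finite. Choose a critic $g$ with $H[g]>m$. If $D'<m$ and $S'<\infty$, the Cauchy-Schwarz inequality gives

$$H[g]-m\le H[g]-H'[g]\le\sqrt{V[g]S'}.\tag{24}$$

So $S'$ is bounded away from zero on these pairs, and both infima are positive. Equation (12) now follows from the last expression in (9), whose numerator is at most $m^2$ and does not depend on $n$.

For (13), let $\rho(Q',P')$ be the logarithm on its right side and let $\rho_*$ be the infimum. By (22) and (23), $\bar v_n(m)\ge(m-D')^2e^{-n\rho(Q',P')}$ whenever $D'<m$. It remains to construct, for each $\theta\in(0,\rho_*)$, valid statistics with mean at least $m$ and variance $O(e^{-n\theta})$.

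*Step 1: a margin.* There is an $m_1>m$ such that $D'\le m_1$ implies $\rho(Q',P')>\theta$. Otherwise there would be pairs with $D'\le m+1/j$ and $\rho\le\theta$, for every $j$. Mix each with $(Q_0,P_0)$, giving the latter weight $\tau$. This multiplies the $L^2$ norm of each density by at most $1+C\tau$, where $C$ depends only on $(Q_0,P_0)$. For small fixed $\tau$ and large $j$, the mixture has $\rho<\rho_*$ and, by convexity, divergence below $m$. This contradicts the definition of $\rho_*$.

*Step 2: a finite cover.* Let $\mathcal K$ consist of the pairs $(q,p)$ of positive linear functionals on $\mathcal M_b(\Omega)$ with $q(1)=p(1)=1$ and $q(g)-p(f^*(g))\le m_1$ for every critic $g$. This set is weak-$*$ compact. Define

$$N_Q(q)=\sup\{q(a):\ a\in\mathcal M_b(\Omega),\ a\ge0,\ \|a\|_Q\le1\}\in[1,\infty],$$

and define $N_P(p)$ in the same way. If both are finite, the Riesz representation theorem identifies $(q,p)$ with a point of $\mathcal A$, and $N_Q(q)N_P(p)=e^{\rho(q,p)/2}$. By Step 1, $N_Q(q)N_P(p)>e^{\theta/2}$ throughout $\mathcal K$.

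The condition $q(a)p(b)>e^{\theta/2}$ is open in $(q,p)$. By compactness, there are finitely many pairs $(a_j,b_j)$, $j\le J$, of bounded nonnegative functions with $\|a_j\|_Q,\|b_j\|_P\le1$ such that every point of $\mathcal K$ satisfies this condition for some $j$.

*Step 3: the statistic.* Put

$$U=e^{-n\theta/2}\sum_{j=1}^J\prod_{i=1}^na_j(X_i)b_j(Y_i),\qquad T=m_1(1-U).$$

If $D'\le m_1$, then $\mathbb E'[U]\ge1$ and $\mathbb E'[T]\le0\le D'$. If $D'>m_1$, then $\mathbb E'[T]\le m_1<D'$. So $T$ is valid. Finally, $\mathbb E[U^2]\le J^2e^{-n\theta}$. Hence $\mathbb E[T]\to m_1>m$ and $\mathbb V\mathrm{ar}[T]=O(e^{-n\theta})$. □

## E KL FRONTIER

*Proof of Theorem 8.* The function $(e^x-1)/(xe^x)^2=\frac{1-e^{-x}}x\cdot\frac{e^{-x}}x$ decreases strictly from $\infty$ to $0$, so $x$ is well defined.

For $\epsilon>0$, take $Q'=Q$ and $dP'/dP=(1+\epsilon\sqrt r)/Z$, where $Z=1+\epsilon E_P[\sqrt r]\in[1,1+\epsilon]$. Then

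$$S'\le\epsilon^2,\qquad D'=E_Q\Big[\log\frac{Zr}{1+\epsilon\sqrt r}\Big]\le\frac D2-\log\epsilon+\epsilon.\tag{25}$$

Apply Lemma 12 with $\epsilon=\sqrt{x/n}$. Since $\sqrt{v(e^x-1)}=(1-e^{-x})/x$, this gives (14).

For the matching bound, recall that $f^*(y)=e^{y-1}$, and take

$$g=1+\tfrac12\log(nr/x),\qquad f^*(g)=\sqrt{nr/x},\qquad\lambda=\frac x{2n}.$$

Here $g\in L^2(Q)$ and $f^*(g)\in L^2(P)$. By dominated convergence we may clip $g$ to a bounded critic while changing $H[g]$ and $V[g]$ by at most $1/n$. The hypotheses then give

$$H[g]=1+\tfrac12\big(D+\log(n/x)\big)+o(1),\qquad V[g]=(1+o(1))\,n/x.$$

Consequently $2\lambda V[g]\to1$ and $ns\to x$. In both designs, $\psi(s)\to e^x-1$ and $2\lambda\psi'(s)\to xe^x$. By Lemma 1, the variance of $T_{g,\lambda}$ tends to $v$, and its mean equals the right side of (14) up to $o(1)$.

Running this construction with any $x_1>x$ makes the variance eventually smaller than $v$. Letting $x_1\downarrow x$ completes the proof. □

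For an average with $V[g]\le nv$, the second inequality in (24) gives $H[g]\le D'+\sqrt{nvS'}$. Taking $\epsilon=(nv)^{-1/2}$ in (25) proves the bound for averages stated in Section 4.

## F MUTUAL INFORMATION CONSTRUCTION

The random graph and the reduction to uniform distributions on small sets are the standard argument for two-source extractors (Chor & Goldreich, 1988).

*Proof of Theorem 9.* Choose $\eta\in(0,1)$ so that $\kappa=(1+\eta)/(1-\eta)$ satisfies $\eta+\log\kappa<\epsilon$. Choose $p\in(0,1)$ so that $t=-\log((1+\eta)p)\ge I_0+2\log\kappa$.

Let $N$ be large and $k=\lceil N^{1/3}\rceil$. Form $G\subset\{1,\dots,N\}^2$ by including each pair independently with probability $p$. Consider two properties.

1. Every row and every column contains between $(1-\eta)pN$ and $(1+\eta)pN$ points of $G$.
2. Every product of two $k$-element sets contains at most $(1+\eta)pk^2$ points of $G$.

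By Hoeffding's inequality, the probability that one of them fails is at most $4Ne^{-2\eta^2p^2N}+N^{2k}e^{-2\eta^2p^2k^2}$, which tends to zero. Fix a set $G$ with both properties, and let $Q$ be uniform on $G$. All marginal probabilities of $Q$ are at most $\kappa/N$, so both marginal entropies lie in $[\log(N/\kappa),\log N]$. Therefore

$$I_0\le t-2\log\kappa\le I(Q)\le t+\log\kappa.\tag{26}$$

For joint observations $(X_1,Y_1)$ and $(X_2,Y_2)$, define

$$U=\mathbf 1\{(X_1,Y_1)\notin G\}+k\mathbf 1\{X_1=X_2\}+k\mathbf 1\{Y_1=Y_2\},\qquad T=t-\eta-(t-\log\eta)U.$$

Under $Q\otimes Q$, the second moment of $U$ is at most $4\kappa k^2/N$, which tends to zero. With (26), this proves the second claim for large $N$.

For the first claim, let $Q'$ have marginals $\mu$ and $\nu$, and put

$$B=\{(x,y)\in G:\ \mu(x)\le1/k,\ \nu(y)\le1/k\}.$$

The vector $k\mu\mathbf 1\{\mu\le1/k\}$ has entries in $[0,1]$ and sum at most $k$. It is therefore a convex combination of indicators of sets with at most $k$ elements. The same is true for $\nu$, so property 2 gives $(\mu\otimes\nu)(B)\le e^{-t}$. Also,

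$$Q'(B^c)\le Q'(G^c)+k\sum_x\mu(x)^2+k\sum_y\nu(y)^2=E_{Q'\otimes Q'}[U].$$

Apply the variational bound $I(Q')\ge E_{Q'}[u]-E_{\mu\otimes\nu}[e^u]+1$ with $u=t$ on $B$ and $u=\log\eta$ elsewhere. Since $E_{\mu\otimes\nu}[e^u]\le1+\eta$, we obtain

$$I(Q')\ge t-\eta-(t-\log\eta)\,Q'(B^c)\ge E_{Q'\otimes Q'}[T].\qquad\square$$
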